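\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[M-matrices, indicator variables and network flows]{A flow algorithm and a conditional lower bound for quadratic optimization with well-conditioned M-matrices and indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of a quadratic function with a positive definite M-matrix and $n$ bounded variables, each switched on or off by an indicator. The problem is known to be polynomially solvable through submodular minimization. We solve it to additive error $\delta$ with a logarithmic number of minimum cost flow computations. Suppose that the matrix has $m$ nonzeros and condition number at most $\kappa$, and that the data are integers bounded by $U$. The running time is then $(nm\sqrt\kappa)^{1+o(1)}\log^{O(1)}(U/\delta)$. For bounded $\kappa$ on a grid of fixed dimension, it is $n^{1+o(1)}\log^{O(1)}(U/\delta)$. Thus well-conditioned image segmentation with an $\ell_0$ penalty can be solved globally, to inverse polynomial accuracy, in almost linear time. On general sparse graphs we show that the quadratic exponent is best possible under the $k$-cycle hypothesis, even for $\kappa\le3$. Under that hypothesis the problem is strictly harder than its binary restriction, which is a minimum cut problem.
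\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\dots,n\}$. This paper concerns the problem
\[
\text{(P)}\qquad \min\big\{a'x+b'y+y'Qy:\ \ell_ix_i\le y_i\le u_ix_i\ \text{for } i\in N,\ x\in\{0,1\}^N\big\},
\]
where $\ell\le u$ and $Q$ is a positive definite M-matrix, that is, $Q\succ0$ and $Q_{ij}\le0$ for $i\ne j$. The vectors $a,b,\ell,u$ may have any signs. Atamt\"urk and G\'omez \cite{AG} study the case $0\le y\le x$. Their first application is image segmentation with an $\ell_0$ penalty,
\begin{equation}\label{eq:image}
\min\Big\{\sum_{i\in N}a_ix_i+\sum_{i\in N}c_i(p_i-y_i)^2+\sum_{ij\in E}c_{ij}(y_i-y_j)^2:\ 0\le y\le x,\ x\in\{0,1\}^N\Big\},
\end{equation}
where $E$ is the edge set of a grid of pixels.

Two close relatives of \eqref{eq:image} are network problems. With $y=x$ it is a minimum cut problem \cite{PR}, and without the indicators it is the dual of a convex cost flow problem \cite{AHO}. Problems of both kinds can now be solved in almost linear time \cite{CKLPPS}. We ask whether the mixed-integer problem is equally easy. The experiments in \cite{AG} point both ways. The time needed to reach a gap of 1\% grows almost linearly with $n$, yet the instances with 10{,}000 pixels remain unsolved after an hour.

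The known polynomial algorithms rely on submodular minimization. Atamt\"urk and G\'omez \cite{AG} show that the optimal value for fixed $x$ is submodular in $x$ when $b\le0$, $y\ge0$ and there are no upper bounds. Han, G\'omez and Pang \cite{HGP} extend the reduction to general signs and bounds. Liu et al.\ \cite{LAGK} use submodularity to derive a convex relaxation with exponentially many inequalities. The cutting plane method of \cite{LSW} minimizes a submodular function to inverse polynomial accuracy with $\tilde O(n^2)$ evaluations and $\tilde O(n^3)$ further operations; see \cite{EN} for recent work on strongly polynomial methods. For (P), every evaluation is a convex quadratic program. Methods based on a uniform discretization of $y$ \cite{Ish,Bach,ALS} take time polynomial in the inverse of the error.

Faster algorithms are available when the graph of $Q$ is close to a tree. Trees can be handled in $O(n^2)$ time \cite{BFGK1}, and there is an approximation scheme for banded matrices \cite{GHL}. Bhathena et al.\ \cite{BFGK2} give an exact algorithm whose running time depends on the treewidth, the volume growth and a margin parameter. These results do not require an M-matrix. However, a square grid has treewidth $\sqrt n$, and we know of no earlier bound below $n^3$ for solving \eqref{eq:image} to arbitrary inverse polynomial accuracy.

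Our approach rests on one structural fact. Although (P) has exponentially many convex pieces, its objective $F$ and optimal value $F^*$ satisfy
\begin{equation}\label{eq:key}
F-F^*\ \ge\ \frac1\kappa\sum_{i\in N}Q_{ii}\;\E\,\dist(y_i,C_i)^2,
\end{equation}
where $\kappa$ is a condition number of $Q$ and each $C_i$ is a random set of at most $2n+1$ real numbers. Hence each variable needs a fine discretization in only a few places. We never compute the sets $C_i$. Since the right-hand side of \eqref{eq:key} is separable, a minimum cost flow finds a lower bound that serves equally well.

For a matrix with $m$ nonzeros, the contributions of the paper are as follows. The running times omit factors that are polylogarithmic in the magnitude of the integer data and in the inverse of the additive error.
\begin{enumerate}
\item[($i$)] We prove the separable lower bound \eqref{eq:key}.
\item[($ii$)] We solve (P) in time $(nm\sqrt\kappa)^{1+o(1)}$ on every graph.
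\item[($iii$)] On grids of fixed dimension $d$, the same algorithm takes time $(n\kappa^{(d+1)/2})^{1+o(1)}$. For bounded $\kappa$ this is almost linear, with no assumption on treewidth or margins.
\item[($iv$)] We reduce the detection of directed cycles of any fixed length to instances of (P) with $\kappa\le3$ and $m=O(n\log n)$. Under the $k$-cycle hypothesis \cite{AHRVW}, these instances require time $n^{2-o(1)}$, which matches ($ii$).
\end{enumerate}

\vskip 1mm
\noindent\textit{Outline.}
Section~\ref{sec:prelim} collects the tools that we need. Section~\ref{sec:growth} proves \eqref{eq:key}. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} lists open questions.

\vskip 1mm
\noindent\textit{Notation.}
The data of (P) are integers of absolute value at most $U$, where $U\ge\max\{n,2\}$. The target error is $\delta\in(0,1]$, and $L=\log_2(U/\delta)$. The graph of $Q$ has vertex set $N$ and an arbitrarily oriented edge $e=ij\in E$ of weight $w_e=-2Q_{ij}$ for each pair with $Q_{ij}<0$. Row $i$ of $Q$ has $m_i$ nonzeros, and $m=\sum_im_i$.

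We let $\kappa$ be the least number with $Q\succeq\diag(Q)/\kappa$. It is at least $1$ and at most the usual condition number of $Q$. We let $\beta\le n$ be the largest number of vertices in a ball of radius
\[
R=\big\lceil\sqrt\kappa\,\ln(64\kappa U^5/\delta)\big\rceil
\]
in the undirected graph of $Q$, and we put $\rho=\delta/(8nU)$.

A function is \emph{separable} if it is a sum of functions of single coordinates. We write $t_+=\max\{t,0\}$ and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The symbol $\tilde O$ hides polylogarithmic factors.

\section{Preliminaries}\label{sec:prelim}

The material in this section is standard. We include short proofs in the form needed later.

\subsection{States and patterns}

Following the idea of \cite{HGP}, we separate the positive and negative values of each variable. Divide the domain of $y_i$ into an ordered list of closed intervals, called \emph{pieces}:
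\[
\begin{cases}
\{0\},\ [\ell_i,u_i] & \text{if } \ell_i\ge0,\\
[\ell_i,u_i],\ \{0\} & \text{if } \ell_i<0 \text{ and } u_i\le0,\\
[\ell_i,0],\ \{0\},\ [0,u_i] & \text{if } \ell_i<0<u_i.
\end{cases}
\]
The piece written as $\{0\}$ stands for $x_i=0$, and the others stand for $x_i=1$.

A \emph{state} $z_i$ consists of a piece and a value $y_i$ in that piece. States are ordered by piece and then by value, so $y_i$ is a nondecreasing function of $z_i$. In terms of $z=(z_1,\dots,z_n)$, the objective of (P) is
\[
F(z)=\sum_{i\in N}\big(a_ix_i+b_iy_i+Q_{ii}y_i^2\big)-\sum_{e=ij\in E}w_ey_iy_j .
\]
It is submodular: $F(z)+F(\bar z)\ge F(z\wedge\bar z)+F(z\vee\bar z)$. Adding any separable function preserves this property.

The \emph{pattern} $r(z)$ is the vector of pieces used by $z$. The map $z\mapsto r(z)$ preserves $\wedge$ and $\vee$. Therefore, minimizing a submodular function over the vectors $z$ with a given pattern yields a submodular function of the pattern. We write $f(r)$ for the minimum of $F$ over pattern $r$, and $y(r)$ for the unique vector of values attaining it.

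\subsection{Chains of patterns}

A \emph{maximal chain} $\gamma$ is a sequence of patterns $r^0<r^1<\dots<r^K$ from the least pattern to the greatest, in which each move advances one coordinate by one piece. Thus $K\le2n$. Let $g^\gamma(r)$ be $f(r^0)$ plus the sum of $f(r^k)-f(r^{k-1})$ over the moves $k$ that $r$ has made. Here $r$ has made move $k$ if $r_i\ge r^k_i$ for the coordinate $i$ advanced by that move. The function $g^\gamma$ is separable and equals $f$ on $\gamma$.

The next lemma is a form of results of Edmonds \cite{Edm} and Lov\'asz \cite{Lov}.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] A submodular function $h$ of the pattern that vanishes on a maximal chain is nonnegative.
\item[(b)] There is a probability distribution on maximal chains such that $\E_\gamma\, g^\gamma(r)\ge F^*$ for every pattern $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $r$. For each $k$, either $r\wedge r^k=r\wedge r^{k-1}$ or $(r\wedge r^k)\vee r^{k-1}=r^k$. In the second case, submodularity gives
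\[
h(r\wedge r^k)+h(r^{k-1})\ge h(r\wedge r^{k-1})+h(r^k).
\]
So $h(r\wedge r^k)$ is nondecreasing in $k$, and $h(r)\ge h(r^0)=0$.

(b) Take any distribution of $r$. The comonotone distribution with the same marginals is supported on some maximal chain $\gamma$. Since $g^\gamma$ is separable, it has the same mean under both distributions. This mean is at least $F^*$, because $g^\gamma=f$ on $\gamma$. The claim now follows from the minimax theorem.
\end{proof}

\subsection{Labels, cuts and flows}\label{sec:cuts}

For each $i$, let $\Lambda_i$ be a finite set of states, called \emph{labels}, that contains the endpoints of every piece. Put $\Lambda=\prod_i\Lambda_i$. A \emph{step} $\sigma$ of $i$ is a pair of consecutive labels. Its length $|\sigma|\ge0$ is the difference of their values. A step within one piece is a \emph{cell}.

Define $\xi_\sigma=\xi_\sigma(z_i)$ to be $0$ at or below the lower label of $\sigma$ and $1$ at or above its upper label. If $\sigma$ is a cell, interpolate linearly in between. Then, for every state $z_i$,
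\begin{equation}\label{eq:unary}
y_i=\min\{\ell_i,0\}+\sum_{\sigma\text{ step of }i}|\sigma|\,\xi_\sigma .
\end{equation}

A \emph{cut function} on $\Lambda$ has the form
\[
\Phi(z)=\sum_{i\in N}\psi_i(z_i)+\sum_{(\sigma,\tau)\in A}c_{\sigma\tau}\,\xi_\sigma(1-\xi_\tau),\qquad c\ge0 .
\]
Its network, due to Ishikawa \cite{Ish}, has a source, a sink and a node for each step. For each $i$, a path runs from the source through the steps of $i$, in increasing order, to the sink. The arcs of this path correspond to the labels $\lambda\in\Lambda_i$. The flow $\varphi_\lambda$ on such an arc has upper bound $\psi_i(\lambda)$ and no lower bound. Each $(\sigma,\tau)\in A$ is an arc with $0\le\varphi_{\sigma\tau}\le c_{\sigma\tau}$. We call $s(\lambda)=\psi_i(\lambda)-\varphi_\lambda\ge0$ the \emph{slack} of $\lambda$.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(a)] For every feasible flow of value $v$ and every $z\in\Lambda$,
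\[
\Phi(z)-v=\sum_{i\in N}s(z_i)+\sum_{(\sigma,\tau)\in A}\big[c_{\sigma\tau}\xi_\sigma(1-\xi_\tau)-\varphi_{\sigma\tau}(\xi_\sigma-\xi_\tau)\big],
\]
and each bracket is nonnegative.
\item[(b)] Let $P_i\ge0$ be functions with $\Phi(z)-\sum_iP_i(z_i)\ge v$ on $\Lambda$. Then some feasible flow of value $v$ has $s(\lambda)\ge P_i(\lambda)$ for all $i$ and all $\lambda\in\Lambda_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cuts of finite capacity correspond to the points $z\in\Lambda$, with the steps having $\xi_\sigma=1$ on the source side. The capacity of this cut is $\Phi(z)$. Subtracting the net flow across it gives (a).

For (b), lower the bound of each label arc by $P_i(\lambda)$. The maximum flow of the new network has value at least $v$. Decrease the flow along one of the paths until the value equals $v$.
\end{proof}

We use the following algorithmic result. A minimum cost flow problem with $k$ arcs and integer data of absolute value at most $B$ can be solved exactly in time $k^{1+o(1)}\log^{O(1)}B$. Chen et al.\ \cite{CKLPPS} give a randomized algorithm, and van den Brand et al.\ \cite{Det} give a deterministic one.

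\section{A separable lower bound}\label{sec:growth}

For a maximal chain $\gamma=(r^0,\dots,r^K)$, let
\[
C_i^\gamma=\{y_i(r^k):0\le k\le K\}
\]
be the set of optimal values of $y_i$ along the chain.

\begin{theorem}\label{thm:growth}
There is a probability distribution on maximal chains such that every vector of states $z$ satisfies
\[
F(z)\ \ge\ F^*+\frac1\kappa\sum_{i\in N}Q_{ii}\;\E_\gamma\dist(y_i,C_i^\gamma)^2 .
\]
\end{theorem}

\begin{proof}
Fix $\gamma$ and consider
\[
H(z)=F(z)-g^\gamma(r(z))-\frac1\kappa\sum_{i\in N}Q_{ii}\dist(y_i,C_i^\gamma)^2 .
\]
The function $H$ differs from $F$ by a separable function, so it is submodular. Hence $h(r)=\min\{H(z):r(z)=r\}$ is submodular as well.

Suppose that $z$ has pattern $r^k$, and put $y^k=y(r^k)$. The point $y^k$ minimizes a convex quadratic over a box that contains $y$. The first order optimality condition gives
\[
F(z)-f(r^k)\ge(y-y^k)'Q(y-y^k)\ge\frac1\kappa\sum_{i\in N}Q_{ii}(y_i-y_i^k)^2 .
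\]
Since $y_i^k\in C_i^\gamma$ and $g^\gamma(r^k)=f(r^k)$, we get $H(z)\ge0$, with equality at $y=y^k$.

Thus $h$ vanishes on $\gamma$. By Lemma~\ref{lem:chain}(a), $H\ge0$ for all patterns. Taking the expectation under the distribution of Lemma~\ref{lem:chain}(b) completes the proof.
\end{proof}

Each set $C_i^\gamma$ has at most $2n+1$ elements. When the balls in the graph of $Q$ are small, most of these elements nearly coincide. The reason is the exponential decay of the entries of $Q^{-1}$ \cite{DMS}, which has been used for problems with indicators in \cite{GHL}.

\begin{proposition}\label{prop:clusters}
For every $\gamma$ and $j\in N$, there are at most $2\beta+1$ real numbers such that each element of $C_j^\gamma$ is within $\rho$ of one of them.
\end{proposition}

\begin{proof}
Consider a move of $\gamma$ that advances coordinate $i$, and let $d=|y(r^k)-y(r^{k-1})|$ entrywise. For $l\ne i$, the optimal value of $y_l$ is the projection of
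\[
-\Big(\frac{b_l}2+\sum_{t\ne l}Q_{lt}y_t\Big)\Big/Q_{ll}
\]
onto a piece, and this piece is the same in both patterns. Projections are nonexpansive, so $(Qd)_l\le0$. Also $(Qd)_i\le Q_{ii}d_i\le2U^2$. The inverse of a positive definite M-matrix is entrywise nonnegative, and therefore $d_j\le2U^2(Q^{-1})_{ji}$.

Let $\hat Q$ be $Q$ scaled symmetrically to unit diagonal. The matrix $I-\hat Q$ is nonnegative, so its spectral radius is its largest eigenvalue $1-1/\kappa$. Hence the spectrum of $\hat Q$ lies in $[1/\kappa,2]$. The standard Chebyshev bound provides a polynomial $q$ of degree less than $R$ such that, on this interval,
\[
|1-t\,q(t)|\le2\Big(\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}\Big)^R\le2e^{-R/\sqrt\kappa}.
\]
Suppose that $i$ and $j$ are at distance at least $R$. Then $q(\hat Q)_{ji}=0$. Since the diagonal entries of $Q$ are at least $1$,
\[
d_j\le2U^2(\hat Q^{-1})_{ji}\le4\kappa U^2e^{-R/\sqrt\kappa}\le\frac{\delta}{16U^3}\le\frac{\rho}{2n}.
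\]
All such moves together change $y_j$ by at most $\rho$. There are at most $2\beta$ other moves. The required numbers are $y_j(r^0)$ and the values of $y_j$ just after each of these other moves.
\end{proof}

\section{The algorithm}\label{sec:alg}

In this section we prove the following result.

\begin{theorem}\label{thm:alg}
Let $Q$ be a positive definite M-matrix, and let the data of \textup{(P)} be integers bounded by $U$. A feasible solution of value at most $F^*+\delta$ can be found with $O(L)$ minimum cost flow computations on networks with $O(m\beta\sqrt\kappa\,L^3)$ arcs and $O(L)$-bit data. The total running time is
\[
(m\beta\sqrt\kappa)^{1+o(1)}L^{O(1)} .
\]
The algorithm does not need to know $\kappa$ or $\beta$.
\end{theorem}

Section~\ref{sec:model} builds a sparse cut function that approximates $F$. Section~\ref{sec:phase} describes the algorithm. Sections~\ref{sec:accuracy} and \ref{sec:size} bound its error and the size of its networks.

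\subsection{A sparse model of the bilinear terms}\label{sec:model}

The usual network for the term $-w_ey_iy_j$ has about $|\Lambda_i||\Lambda_j|$ arcs, which is too many. We add separable terms to make this function nonnegative, and then approximate it in relative error.

For each edge $e=ij$ and each step $\sigma$ of $i$, we keep a \emph{threshold} $\theta_{e\sigma}$, which is the value of some label of $j$. Define
\begin{equation}\label{eq:gamma}
\Gamma_e(z)=w_e\sum_{\sigma\text{ step of }i}|\sigma|\,\big[\xi_\sigma(\theta_{e\sigma}-y_j)_++(1-\xi_\sigma)(y_j-\theta_{e\sigma})_+\big]
\end{equation}
and $\Gamma=\sum_e\Gamma_e$. These functions have three properties.
\begin{enumerate}
\item[(G1)] $\Gamma_e\ge0$, and $\Gamma_e+w_ey_iy_j$ is separable. Indeed, the bracket equals $(y_j-\theta_{e\sigma})_+-\xi_\sigma(y_j-\theta_{e\sigma})$, and \eqref{eq:unary} applies.
\item[(G2)] On a product of cells, $\Gamma_e$ is affine in each variable separately. This holds because the thresholds are values of labels.
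\item[(G3)] $\Gamma_e$ is unchanged when a cell is bisected and both halves inherit its thresholds.
\end{enumerate}

Let $\eta=1/32$. Define $\hat\Gamma_e$ on $\Lambda$ by rounding each positive part in \eqref{eq:gamma} up to six significant binary digits. Then $\Gamma_e\le\hat\Gamma_e\le(1+\eta)\Gamma_e$. The \emph{model} is $\hat F=F+\sum_e(\hat\Gamma_e-\Gamma_e)$, and it satisfies
\begin{equation}\label{eq:sandwich}
F\le\hat F\le F+\eta\Gamma\qquad\text{on }\Lambda .
\end{equation}

\begin{lemma}\label{lem:model}
Suppose that all labels have values that are multiples of $2^{-t}$, where $t=O(L)$. Then $\hat F$ is a cut function whose network has $O(L\sum_im_i|\Lambda_i|)$ arcs. The network can be built with a nearly linear number of arithmetic operations.
\end{lemma}

\begin{proof}
By (G1), $F-\Gamma$ is separable. The contribution of the edge $ij$ to its terms is computed by prefix sums over $\Lambda_i$ and $\Lambda_j$.

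Fix $e=ij$ and a step $\sigma$ of $i$. The rounded value of $(\theta_{e\sigma}-y_j)_+$ is nonincreasing on $\Lambda_j$, vanishes at the top label and takes $O(L)$ distinct values. It therefore equals $\sum_\tau c_\tau(1-\xi_\tau)$, where $c_\tau>0$ and $\tau$ ranges over $O(L)$ steps of $j$. These steps are found by binary search. Multiplying by $w_e|\sigma|\xi_\sigma$ gives $O(L)$ arcs $(\sigma,\tau)$. In the same way, the other positive part gives $O(L)$ arcs $(\tau,\sigma)$.
\end{proof}

We write $A_e$ for the set of arcs that represent $\hat\Gamma_e$. By \eqref{eq:sandwich}, the model is accurate wherever $\Gamma$ is small. The next lemma lets us choose thresholds that make $\Gamma$ small.

\begin{lemma}\label{lem:thresholds}
Let $e=ij$, and suppose that $B(z)=\alpha_i(z_i)+\alpha_j(z_j)-w_ey_iy_j$ is nonnegative on $\Lambda$. With $\tilde O(|\Lambda_i|+|\Lambda_j|)$ operations, one can compute thresholds for $e$ such that $\Gamma_e\le2B$ on $\Lambda$.
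\end{lemma}

\begin{proof}
Let $\phi$ be the lower convex envelope of the points $(y_i,\alpha_i(z_i)/w_e)$, $z_i\in\Lambda_i$. Let $\vartheta_\sigma$ be its slope on the step $\sigma$. Steps of length zero play no role, and their thresholds are arbitrary.

For $z\in\Lambda$, put
\[
D(z)=\phi(y_i)-y_iy_j-\min_t\{\phi(t)-ty_j\}.
\]
The minimum is attained at a vertex of $\phi$, which is one of the given points. Since $B\ge0$, the minimum is at least $-\alpha_j(z_j)/w_e$. As $w_e\phi(y_i)\le\alpha_i(z_i)$, we obtain $w_eD\le B$.

By \eqref{eq:unary}, the quantity $\phi(y_i)-y_iy_j$ equals $\sum_\sigma|\sigma|\xi_\sigma(\vartheta_\sigma-y_j)$ plus a function of $y_j$. The slopes are nondecreasing, so this sum is minimized by setting $\xi_\sigma=1$ exactly when $\vartheta_\sigma<y_j$. Therefore
\[
D(z)=\sum_\sigma|\sigma|\,\big[\xi_\sigma(\vartheta_\sigma-y_j)_++(1-\xi_\sigma)(y_j-\vartheta_\sigma)_+\big].
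\]
Let $\theta_{e\sigma}$ be a label value of $j$ nearest to $\vartheta_\sigma$. If a label value $y_j$ is less than $\theta_{e\sigma}$, then $\vartheta_\sigma\ge(\theta_{e\sigma}+y_j)/2$. Hence $(\theta_{e\sigma}-y_j)_+\le2(\vartheta_\sigma-y_j)_+$. The symmetric inequality holds for the other positive part. Thus $\Gamma_e\le2w_eD\le2B$.
\end{proof}

\subsection{Description of the algorithm}\label{sec:phase}

Initially the labels are the endpoints of the pieces, all thresholds are $0$, and $\Delta$ is the least power of two with $\Delta\ge mU^3$. The algorithm repeats the following \emph{phase}.

\begin{enumerate}
\item[1.] Build the model $\hat F$, and compute a minimizer $\bar z$ of $\hat F$ on $\Lambda$ by a maximum flow. If $\Delta\le\delta$, return $\bar z$.

\item[2.] Call a label \emph{wide} if it is an endpoint of a cell of length greater than $\rho$. For a wide label $\lambda$ of $i$, let $\omega(\lambda)$ be the largest length of a cell with endpoint $\lambda$. Let the \emph{demand} $d(\lambda)$ be the least power of two that is at least $16Q_{ii}\,\omega(\lambda)^2$. Among the feasible flows of value $v=\hat F(\bar z)-\Delta/2$, find a flow $\varphi$ that minimizes
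\begin{equation}\label{eq:cost}
\sum_{i\in N}m_i\sum_{\lambda\in\Lambda_i\text{ wide}}\Big(1-\frac{s(\lambda)}{d(\lambda)}\Big)_+ .
\end{equation}

\item[3.] For each edge $e$, put
\[
B_e=(1+\eta)\Gamma_e-\sum_{(\sigma,\tau)\in A_e}\varphi_{\sigma\tau}(\xi_\sigma-\xi_\tau).
\]
Compute new thresholds by applying Lemma~\ref{lem:thresholds} to $B_e/(1+\eta)$.

\item[4.] Bisect every cell that has a wide endpoint $\lambda$ with $s(\lambda)<d(\lambda)/2$. The halves inherit the new thresholds. Replace $\Delta$ by $\Delta/2$.
\end{enumerate}

Step~2 is feasible by Lemma~\ref{lem:flow}(b). It is an ordinary minimum cost flow problem. To see this, replace the arc of a wide label by two parallel arcs. One is free of cost and has upper bound $\psi_i(\lambda)-d(\lambda)$. The other has flow range $[0,d(\lambda)]$ and unit cost $m_i/d(\lambda)$.

To check that Step~3 is well defined, put
\[
\hat B_e=\hat\Gamma_e-\sum_{(\sigma,\tau)\in A_e}\varphi_{\sigma\tau}(\xi_\sigma-\xi_\tau).
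\]
Lemma~\ref{lem:flow}(a) and the bounds on $\hat\Gamma_e$ show that, on $\Lambda$,
\begin{equation}\label{eq:residual}
\hat F(z)-v=\sum_{i\in N}s(z_i)+\sum_{e\in E}\hat B_e(z),
\qquad
0\le\hat B_e\le B_e\le\hat B_e+\eta\Gamma_e .
\end{equation}
So $B_e/(1+\eta)$ is nonnegative, and by (G1) it has the form required in Lemma~\ref{lem:thresholds}.

\subsection{Accuracy}\label{sec:accuracy}

Fix an optimal solution $z^*$. For each $i$ we follow a cell that contains $z_i^*$. When this cell is bisected, we pass to a half that contains $z_i^*$. Let $\omega_i$ be the current length of the cell. If the piece of $z_i^*$ is a single point, put $\omega_i=0$.

\begin{proposition}\label{prop:accuracy}
At the start of every phase,
\begin{equation}\label{eq:invariant}
\sum_{i\in N}Q_{ii}\,\omega_i^2\le\Delta\qquad\text{and}\qquad\Gamma(z^*)\le8\Delta .
\end{equation}
Moreover, the point computed in Step~1 satisfies $F^*\le F(\bar z)\le\hat F(\bar z)\le F^*+\Delta/2$.
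\end{proposition}

\begin{proof}
Initially $\omega_i\le U$ and $\Gamma_e\le4U^3$, so \eqref{eq:invariant} holds. Assume that it holds at the start of a phase.

Obtain a random point $\hat z\in\Lambda$ by rounding each $z_i^*$ to an endpoint of its cell. Round the coordinates independently and preserve the mean of each value. The pattern does not change, and the variance of $\hat y_i$ is at most $\omega_i^2/4$. Hence $\E F(\hat z)\le F^*+\Delta/4$. By (G2), $\E\Gamma(\hat z)=\Gamma(z^*)$. Now \eqref{eq:sandwich} gives
\[
\E\hat F(\hat z)\le F^*+\Delta/4+8\eta\Delta=F^*+\Delta/2 .
\]
This proves the assertion about $\bar z$.

Suppose that the algorithm continues, so that $\Delta>\delta$. We have $v\ge F^*-\Delta/2$. Taking expectations in \eqref{eq:residual} gives
\begin{equation}\label{eq:budget}
\sum_{i\in N}\E s(\hat z_i)+\sum_{e\in E}\E\hat B_e(\hat z)\le\Delta ,
\end{equation}
and all terms on the left are nonnegative.

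Let $\Gamma^{\rm new}$ be the function defined by the new thresholds. By (G2), Lemma~\ref{lem:thresholds}, \eqref{eq:residual} and \eqref{eq:budget},
\[
\Gamma^{\rm new}(z^*)=\E\Gamma^{\rm new}(\hat z)\le2\sum_{e\in E}\E B_e(\hat z)\le2(\Delta+8\eta\Delta)<8\cdot\frac\Delta2 .
\]
By (G3), Step~4 does not change this value.

It remains to bound the new value of $\sum_iQ_{ii}\omega_i^2$. We divide the cells that we follow into three groups.
\begin{itemize}
\item The bisected cells contribute at most $\Delta/4$.
\item The other cells with $\omega_i\le\rho$ contribute at most $nU\rho^2\le\delta/8\le\Delta/8$.
\item For each remaining cell, both endpoints $\lambda$ are wide and satisfy $s(\lambda)\ge d(\lambda)/2\ge8Q_{ii}\omega_i^2$. By \eqref{eq:budget}, these cells contribute at most $\Delta/8$.
\end{itemize}
The total is at most $\Delta/2$, so \eqref{eq:invariant} holds in the next phase.
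\end{proof}

\subsection{Size of the networks}\label{sec:size}

We now use Theorem~\ref{thm:growth} to show that few cells are bisected.

\begin{proposition}\label{prop:size}
Each phase increases $\sum_im_i|\Lambda_i|$ by $O(m\beta\sqrt\kappa\,L)$.
\end{proposition}

\begin{proof}
A wide label of $i$ with $s(\lambda)<d(\lambda)/2$ contributes more than $m_i/2$ to \eqref{eq:cost} and creates at most two new labels. So it suffices to show that the minimum of \eqref{eq:cost} is $O(m\beta\sqrt\kappa\,L)$.

Identify a label with its value when measuring distances. With $\gamma$ distributed as in Theorem~\ref{thm:growth}, put
\[
P_i^\gamma(\lambda)=\frac{Q_{ii}}\kappa\dist(\lambda,C_i^\gamma)^2,\qquad P_i=\E_\gamma P_i^\gamma .
\]
By \eqref{eq:sandwich}, Theorem~\ref{thm:growth} and Proposition~\ref{prop:accuracy},
\[
\hat F(z)-\sum_{i\in N}P_i(z_i)\ge F^*\ge v\qquad\text{on }\Lambda .
\]
Lemma~\ref{lem:flow}(b) gives a flow of value $v$ with $s(\lambda)\ge P_i(\lambda)$ for all labels. For this flow, Jensen's inequality yields
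\[
\Big(1-\frac{s(\lambda)}{d(\lambda)}\Big)_+\le\E_\gamma\Big(1-\frac{P_i^\gamma(\lambda)}{d(\lambda)}\Big)_+\le\Pr\nolimits_\gamma\big[P_i^\gamma(\lambda)<d(\lambda)\big].
\]
It is therefore enough to prove that, for fixed $\gamma$ and $i$, only $O(\beta\sqrt\kappa\,L)$ wide labels have $P_i^\gamma(\lambda)<d(\lambda)$.

Take such a label and put $\omega=\omega(\lambda)>\rho$. Since $d(\lambda)<32Q_{ii}\omega^2$, we have $\dist(\lambda,C_i^\gamma)<6\sqrt\kappa\,\omega$. Thus $\lambda$ is an endpoint of a cell of length $\omega$ that lies entirely within distance $(6\sqrt\kappa+2)\omega$ of one of the numbers in Proposition~\ref{prop:clusters}.

Cells of $i$ have disjoint interiors. For each of those numbers and each range $2^k\le\omega<2^{k+1}$, there are consequently at most $4(6\sqrt\kappa+2)$ such cells. There are at most $2\beta+1$ numbers and $O(L)$ ranges between $\rho$ and $U$. The bound follows.
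\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Since $m\le U^2$, there are $O(L)$ phases. By Proposition~\ref{prop:accuracy}, the output has value at most $F^*+\delta$.

Initially each $\Lambda_i$ has at most five labels. Proposition~\ref{prop:size} then gives $\sum_im_i|\Lambda_i|=O(m\beta\sqrt\kappa\,L^2)$ throughout. After $t$ phases, the labels and thresholds are multiples of $2^{-t}$. So Lemma~\ref{lem:model} applies and gives networks with $O(m\beta\sqrt\kappa\,L^3)$ arcs.

The capacities are multiples of $4^{-t}$ and have magnitude $U^{O(1)}$. The number $\Delta$ and the demands are powers of two with exponents of absolute value $O(L)$. Hence all flow data become $O(L)$-bit integers after scaling. By Lemma~\ref{lem:flow}(a), every slack of a flow of value $v$ is at most $\max_\Lambda\hat F-v$. We may thus give the label arcs finite lower bounds of $O(L)$ bits in both flow problems.

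The remaining work in a phase is nearly linear in the size of the network, by Lemmas~\ref{lem:model} and \ref{lem:thresholds}. The running time now follows from the flow algorithms quoted in Section~\ref{sec:cuts}.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:alg}, problem \textup{(P)} can be solved to additive error $\delta$
\begin{enumerate}
\item[(a)] in time $(nm\sqrt\kappa)^{1+o(1)}L^{O(1)}$ on any graph;
\item[(b)] in time $(n\kappa^{(d+1)/2})^{1+o(1)}L^{O(1)}$ if the graph of $Q$ is a subgraph of a grid of fixed dimension $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Always $\beta\le n$. In a grid, $m=O(n)$ and $\beta\le(2R+1)^d$, where $R=O(\sqrt\kappa\,(L+\log\kappa))$.
\end{proof}

\begin{remark}
In \eqref{eq:image}, suppose that $c_i>0$ and $c_{ij}\ge0$, and scale the objective to have integer data. Then $Q\succeq\diag(c)$, so $\kappa\le\max_i\big(1+\sum_jc_{ij}/c_i\big)$. If the ratios $c_{ij}/c_i$ are at most $n^{o(1)}$, the running time is $n^{1+o(1)}L^{O(1)}$. This holds for every image $p$ and all fixed costs $a$.
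\end{remark}

\begin{remark}
The bounds in (P) may have any signs, so the substitution $y_i\to-y_i$ preserves the form of the problem. Hence Theorem~\ref{thm:alg} applies to every positive definite matrix that such substitutions turn into an M-matrix. Examples are matrices with nonnegative entries whose graph is bipartite.
\end{remark}

\begin{remark}
The theorem gives a solution of high accuracy. The indicator vector of this solution is exactly optimal whenever all nonoptimal indicator vectors are worse by more than $\delta$. In general that margin can be exponentially small, and we do not claim the same running times for resolving such near ties.
\end{remark}

\section{A conditional lower bound}\label{sec:lower}

The \emph{$k$-cycle hypothesis} \cite{AHRVW} states that for every $c<2$ there is a $k$ such that no algorithm detects a cycle of length $k$ in a digraph with $M$ arcs in time $O(M^c)$. We take it to include randomized algorithms. The reduction below is unconditional, and the hypothesis is used only in its last sentence.

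\begin{theorem}\label{thm:lower}
Fix $k\ge3$. From a digraph $H$ with $M$ arcs, a randomized algorithm constructs in time $\tilde O(M)$ an instance of \textup{(P)} with the following properties.
\begin{enumerate}
\item[(a)] It has $n=\Theta(M)$ variables, $m=O(M\log M)$ nonzeros and integer data bounded by $M^{O(1)}$, where the exponent depends on $k$.
\item[(b)] The matrix $Q$ is a diagonally dominant M-matrix with condition number at most $3$. Moreover $a\ge0$, $b\le0$, $\ell=0$ and $u=\one$.
\item[(c)] If $H$ has no $k$-cycle, then $F^*=0$. Otherwise $F^*\le-3$ with probability at least $k^{-k}$.
\end{enumerate}
Consequently, under the $k$-cycle hypothesis, there is no $c<2$ for which all instances satisfying \textup{(b)} can be solved to additive error $1$ in time $m^c\log^{O(1)}U$.
\end{theorem}

In Section~\ref{sec:diag} we encode the cycles in the diagonal of the inverse of a sparse matrix. In Section~\ref{sec:scan} we make one instance of (P) examine all these diagonal entries. Throughout, ``polynomial'' means bounded by a power of $M$ that depends only on $k$. We assume that $H$ has no isolated vertices.

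\subsection{From cycles to the diagonal of an inverse}\label{sec:diag}

\begin{lemma}\label{lem:diag}
In randomized time $\tilde O(M)$ one can construct a symmetric matrix $P$, distinct indices $s_1,\dots,s_p$ and a number $\nu\in(0,1)$ with the following properties. The matrix $P$ has $O(M)$ rows and nonzeros, its entries are dyadic numbers with $O(\log M)$ bits, and $\|P-I\|_\infty\le1/3$. The numbers $p=\Theta(M)$ and $1/\nu$ are powers of two, and $1/\nu$ is polynomial. With $\pi_t=(P^{-1})_{s_ts_t}$:
\begin{enumerate}
\item[(a)] if $H$ has no $k$-cycle, then $\pi_t\le1+\nu/4$ for all $t$;
\item[(b)] otherwise, with probability at least $k^{-k}$, some $t$ has $\pi_t\ge1+2\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first apply color coding \cite{AYZ}. Color the vertices independently with uniformly random residues modulo $k$, and keep the arcs along which the color increases by one. Split each vertex of color $0$ into a source $s_t$, which keeps the outgoing arcs, and a sink $\bar s_t$, which keeps the incoming arcs. Add isolated pairs $s_t,\bar s_t$ until the number $p$ of pairs is a power of two in $[2M,4M)$.

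The resulting digraph is acyclic. A path from $s_t$ to $\bar s_t$ gives a $k$-cycle of $H$, and a given $k$-cycle yields such a path with probability at least $k^{-k}$. Using binary trees, reduce all in-degrees and out-degrees to at most two. The digraph still has size $O(M)$, no arc enters any $s_t$, and all paths have length at most some integer $h=O(k\log M)$.

Let $A_{ji}=1/16$ if there is an arc from $i$ to $j$, and $A_{ji}=0$ otherwise. All row and column sums of $A$ are at most $1/8$. Put
\[
X=(I-A)^{-1}=\sum_{l\ge0}A^l,\qquad P_0=(I-A)'(I-A),\qquad g=16^{-h}.
\]
The entry $X_{\bar s_ts_t}$ is at least $g$ if there is a path from $s_t$ to $\bar s_t$, and it is zero otherwise. Row $s_t$ of $X$ is the unit vector $e_{s_t}'$. Hence $P_0^{-1}e_{s_t}=XX'e_{s_t}=Xe_{s_t}$.

Now let
\[
J=\sum_{t=1}^p\big(e_{s_t}e_{\bar s_t}'+e_{\bar s_t}e_{s_t}'\big),\qquad\alpha=g/16,\qquad\nu=\alpha g,\qquad P=P_0-\alpha J .
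\]
We have $\|P_0-I\|_\infty\le17/64$ and $\|P-I\|_\infty\le21/64<1/3$. The resolvent identity gives
\[
P^{-1}=P_0^{-1}+\alpha P_0^{-1}JP_0^{-1}+\alpha^2P_0^{-1}JP^{-1}JP_0^{-1}.
\]
The diagonal entries at $s_t$ of the first two terms are $1$ and $2\alpha X_{\bar s_ts_t}$. The last term is positive semidefinite and has spectral norm at most $(3/2)^3\alpha^2\le\nu/4$. Assertions (a) and (b) follow.
\end{proof}

\subsection{From the diagonal to indicator variables}\label{sec:scan}

There are two obstacles. The matrix $P$ has off-diagonal entries of both signs. Also, switching on an indicator can only push the other variables upward, whereas passing from $\pi_{t-1}$ to $\pi_t$ requires removing an input at $s_{t-1}$. We handle the first obstacle with the double cover of Gremban \cite{Gre}. We handle the second by adding a common increasing input whose effect is known.

Write $P=P^-+P^+$, where $P^+$ consists of the positive off-diagonal entries. Put
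\[
\tilde P=\begin{pmatrix}P^-&-P^+\\-P^+&P^-\end{pmatrix},\qquad\bar P=P^--P^+ .
\]
Both are M-matrices within distance $1/3$ of the identity in the norm $\|\cdot\|_\infty$. The matrix $\tilde P$ acts as $\bar P$ on vectors of the form $(q,q)$ and as $P$ on vectors of the form $(q,-q)$.

Let $o=\sum_te_{s_t}$ and $\zeta=o'\bar P^{-1}o$. Summing $O(\log M)$ terms of the Neumann series and rounding, we compute in time $\tilde O(M)$ a dyadic number $\tilde\zeta$ of $O(\log M)$ bits with $|\tilde\zeta-\zeta|\le\nu/(4p^2)$.

Let $Z$ be the matrix whose rows are the incidence vectors of the $2p-1$ dyadic subintervals of $\{1,\dots,p\}$. It has $O(p\log p)$ nonzeros. Let $\chi^t\in\{0,1\}^p$ be the incidence vector of $\{1,\dots,t\}$.

\begin{lemma}\label{lem:input}
In time $\tilde O(M)$ one can construct a nonnegative integer matrix $W$, whose entries sum to $O(p\log p)$, such that
\[
(WZ\chi^t)'\tilde P^{-1}(WZ\chi^t)=2t^2\zeta+2\pi_t\qquad\text{for }t=1,\dots,p .
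\]
\end{lemma}

\begin{proof}
In $\R^p$, each vector $\one-e_t$ is a sum of $\log_2p$ rows of $Z$. With the convention $e_{p+1}=0$, each vector $\one\pm(e_t-e_{t+1})$ is therefore a sum of $O(\log p)$ rows of $Z$.

Choose $W$ so that the rows of $WZ$ at the two copies of $s_t$ are $\one+(e_t-e_{t+1})$ and $\one-(e_t-e_{t+1})$, and all other rows are zero. Then
\[
WZ\chi^t=t\,(o,o)+(e_{s_t},-e_{s_t}).
\]
The two summands lie in orthogonal invariant subspaces of $\tilde P$, which gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance has three blocks of continuous variables: $y\in\R^p$, $v\in\R^{2p-1}$, and $\tilde v$, which is indexed by the rows of $\tilde P$. The last two blocks have zero fixed costs, so we may assume that they are switched on. Let $x$ be the vector of indicators of $y$. The objective is
\begin{equation}\label{eq:hard}
a'x-2\cdot\one'y+\|y\|^2-\epsilon_2^2B\sum_{t<p}y_ty_{t+1}+\|v\|^2-2\epsilon_2v'Zy+\tilde v'\tilde P\tilde v-2\epsilon_1\tilde v'Wv .
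\end{equation}
We choose $\epsilon_1$, $B$ and $\epsilon_2$ in this order. They are powers of two, and $1/\epsilon_1$, $B$ and $1/\epsilon_2$ are polynomial.

\vskip 1mm
\noindent\textbf{Choice of $\epsilon_1$.}
Put $T=Z'(I-\epsilon_1^2W'\tilde P^{-1}W)^{-1}Z$. By the Neumann series and Lemma~\ref{lem:input},
\[
(\chi^t)'T\chi^t=\|Z\chi^t\|^2+2\epsilon_1^2(t^2\zeta+\pi_t)+\text{remainder},
\]
where the remainder is at most $\epsilon_1^4$ times a polynomial. Choose $\epsilon_1$ so small that the remainder is at most $\epsilon_1^2\nu/4$ and all row and column sums of $\epsilon_1W$ are at most $1/12$.

\vskip 1mm
\noindent\textbf{Choice of $B$.}
Define $c\in\R^p$ by its partial sums,
\[
c'\chi^t=\|Z\chi^t\|^2+2\epsilon_1^2\big(t^2\tilde\zeta+1+\nu\big),\qquad t=1,\dots,p .
\]
Only $O(\log p)$ entries of $Z\chi^t$ change when $t$ increases by one, so $c$ is computed in time $\tilde O(M)$. For binary $x$, put
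\[
\Psi(x)=c'x-x'Tx+B\sum_{t<p}(1-x_t)x_{t+1}.
\]
The last sum vanishes exactly at $0,\chi^1,\dots,\chi^p$. Choose $B$ so large that $\Psi(x)\ge1$ at all other binary points. The choices of $\tilde\zeta$ and $\epsilon_1$ give
\begin{equation}\label{eq:signal}
\big|\Psi(\chi^t)-2\epsilon_1^2(1+\nu-\pi_t)\big|\le\tfrac34\epsilon_1^2\nu .
\end{equation}

\vskip 1mm
\noindent\textbf{Choice of $\epsilon_2$.}
Put $a_1=1+\epsilon_2^2c_1$ and $a_t=1+\epsilon_2^2(c_t+B)$ for $t\ge2$. Take $\epsilon_2$ so small that $a\ge0$ and the matrix $Q$ of \eqref{eq:hard} satisfies $\|Q-I\|_\infty\le1/2$. Then $Q$ is a diagonally dominant M-matrix with eigenvalues in $[1/2,3/2]$.

Every principal submatrix of $Q$ has a nonnegative inverse with row sums at most $2$. So for each fixed $x$, the minimizer of \eqref{eq:hard} subject only to $y_t=0$ for $x_t=0$ has all its entries in $[0,2]$. We may therefore impose the bounds $[0,2]$ on the variables and ignore them in the calculation.

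Minimizing over $\tilde v$ and $v$ replaces the last four terms of \eqref{eq:hard} by $-\epsilon_2^2y'Ty$. Let $\hat T$ be the symmetric matrix with $y'\hat Ty=y'Ty+B\sum_{t<p}y_ty_{t+1}$, and let $\hat T_x$ be its principal submatrix on the support of $x$. Minimizing over $y$ gives the value
\[
a'x-\one'(I-\epsilon_2^2\hat T_x)^{-1}\one=\epsilon_2^2\Psi(x)+\text{remainder}.
\]
The remainder has absolute value at most $\epsilon_2^4$ times a polynomial. Decrease $\epsilon_2$ until it is at most $\epsilon_1^2\epsilon_2^2\nu/4$.

\vskip 1mm
\noindent\textbf{The optimal value.}
The choice $x=0$ has value $0$. If $H$ has no $k$-cycle, Lemma~\ref{lem:diag}(a) and \eqref{eq:signal} give $\Psi(x)\ge\frac34\epsilon_1^2\nu$ for every $x\ne0$, and the optimal value is $0$. If some $\pi_t\ge1+2\nu$, then $\Psi(\chi^t)\le-\frac54\epsilon_1^2\nu$, and the optimal value is at most $-\epsilon_1^2\epsilon_2^2\nu$.

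Finally, rescale the variables so that their bounds are $[0,1]$. Multiply the objective by a polynomial power of two, large enough that the data are integers and the gap is at least $3$. This proves (a)--(c).

A constant number of repetitions now detects a $k$-cycle with probability at least $2/3$. An algorithm with running time $m^c\log^{O(1)}U$, where $1\le c<2$, would thus detect $k$-cycles in time $\tilde O(M^c)$ for every fixed $k$.
\end{proof}

\begin{remark}
The upper bounds are never needed in these instances, and $b\le0$. Hence Theorem~\ref{thm:lower} also applies to the unbounded problem whose polynomial solvability is proved in \cite{AG}.
\end{remark}

\section{Conclusions}\label{sec:concl}

For bounded condition number, polynomially bounded integer data and inverse polynomial accuracy, quadratic optimization with an M-matrix and indicator variables takes almost linear time on grids. On arbitrary graphs with $m=\tilde O(n)$ it takes time $n^{2+o(1)}$, and this exponent is optimal under the $k$-cycle hypothesis. The algorithm rests on the fact that submodularity carries strong convexity from one chain of patterns to the whole feasible set, in the form of a separable lower bound.

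Three questions remain open. We do not know whether the factor $\sqrt\kappa$ can be replaced by a power of $\log\kappa$. Our lower bound does not determine the complexity for dense matrices. The algorithm has not been tested computationally, and it would be useful to compare it with the conic formulations of \cite{AG} on large images.

\end{document}
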